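# Active Subspace Revisited: A Counterexample and a Short Proof of a Corrected Sub-Optimality Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nuclear Norm Regularization, Alternating Direction Method, Robust PCA, Low-Rank Factorization, Optimality Certificate.

## Abstract

We revisit the main theorem of Liu & Yan (2012), which bounds the sub-optimality of their active subspace algorithm for robust principal component analysis. The theorem is false as stated, so it has no proof at full strength. On a $3\times3$ matrix the algorithm stops with objective value $7$, the optimal value is $5$, and the claimed bound on the difference is arbitrarily small. We give a short proof of a corrected bound that holds for every input. It has one additional term, whose coefficient is best possible. This term vanishes whenever the subspace identity asserted in the original proof holds. In that case we recover the published upper bounds, with the published constant for the usual values of the weighting parameter and within a factor $5/2$ of that constant for all values.

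## 1 Introduction

Robust principal component analysis (RPCA) (Candès et al., 2011) splits a data matrix $D\in\mathbb R^{m\times n}$ into a low-rank term and a sparse term by solving

$$
f^o=\min_{X,E}\ \|X\|_*+\lambda\|E\|_1,\quad\text{s.t.}\quad D=X+E. \tag{1}
$$

The alternating direction method (ADM) for this problem (Lin et al., 2010) computes a singular value decomposition (SVD) of a large matrix in every iteration. Low-rank factorization (Burer & Monteiro, 2005) is a classical way to avoid such costs. Liu & Yan (2012) write $X=QJ$, with $Q\in\mathbb R^{m\times r}$ and $J\in\mathbb R^{r\times n}$, and apply ADM to

$$
f^g=\min_{Q,J,E}\ \|J\|_*+\lambda\|E\|_1,\quad\text{s.t.}\quad D=QJ+E,\quad Q^TQ=I. \tag{2}
$$

Since $\|QJ\|_*=\|J\|_*$, we have $f^o\le f^g$.

Let $f^*$ be the objective value returned by their algorithm, $\varepsilon$ its stopping tolerance, and $\varepsilon_1$ the final discrepancy between two of its multipliers (see Section 3.1). Their Theorem 3.1 asserts that

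$$
f^*\le f^g+c_1\varepsilon_1+mn\varepsilon,\qquad
c_1=\lambda mn\|D\|\Big(\frac{\rho(1+\rho)}{\rho-1}+\theta\Big)+\|D\|_1. \tag{3}
$$

Here $\rho>1$ is the growth rate of the penalty parameter. The term $\theta>0$ is bounded independently of $\lambda$, and its value plays no role below. For a solution $(X^o,E^o)$ of (1), where $X^o$ has rank $r_0$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, their Theorem 3.2 deduces that

$$
f^*\le f^o+c_1\varepsilon_1+mn\varepsilon+(\lambda\sqrt{mn}-1)\sigma_{r+1}\max(r_0-r,0). \tag{4}
$$

Both inequalities are false in general. The algorithm controls a multiplier only inside the range of $Q$, whereas a comparison with the global optimum requires control in every direction. We therefore prove a corrected statement. Our contributions are the following.

- We disprove (3) and (4) by an example that can be checked by hand. A second example, with the standard choice of $\lambda$, has $\varepsilon_1=0$ and $f^*\ge\sqrt n\,f^g$.
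- We prove a corrected bound from one telescoping sum and one inner-product identity. It covers (3) and (4) together, and its additional term is sharp.

Section 2 fixes the notation. Section 3 states the corrected results and relates them to earlier work. Section 4 gives the counterexamples, and Section 5 concludes. The appendices contain the proofs, which use no lemma of Liu & Yan (2012).

## 2 Summary of Notations

We write $\|M\|$, $\|M\|_*$ and $\|M\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. For $m\times n$ matrices we use the standard inequalities

$$
\langle M,N\rangle\le\|M\|\,\|N\|_*,\qquad
\langle M,N\rangle\le\|M\|_\infty\|N\|_1,\qquad
\|M\|_F\le\|M\|_*\le\|M\|_1\le\sqrt{mn}\,\|M\|_F .
$$

For $W\in\mathbb R^{m\times r}$ with $r\le m$ and thin SVD $U\Sigma V^T$, let $\mathcal P[W]=UV^T$. This matrix maximizes $\langle Q,W\rangle$ subject to $Q^TQ=I$, because it attains the upper bound $\|W\|_*$. If $W$ is rank deficient, $\mathcal P[W]$ depends on the SVD chosen. In particular, $\mathcal P[0]$ is a column-orthonormal matrix fixed by convention.

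The shrinkage operator $\mathcal H_\delta$ applies $t\mapsto\operatorname{sgn}(t)\max(|t|-\delta,0)$ to each entry of a matrix. The singular value thresholding operator $\mathcal S_\delta$ (Cai et al., 2010) applies it to each singular value. Directly from these definitions,

$$
\begin{aligned}
E=\mathcal H_\delta[W]&\ \Longrightarrow\ \|W-E\|_\infty\le\delta,\quad\langle W-E,E\rangle=\delta\|E\|_1,\\
J=\mathcal S_\delta[W]&\ \Longrightarrow\ \|W-J\|\le\delta,\quad\langle W-J,J\rangle=\delta\|J\|_* .
\end{aligned} \tag{5}
$$

## 3 Algorithm and Analysis

### 3.1 The Active Subspace Algorithm

Throughout, $D\ne0$, $1\le r\le m$, $\lambda>0$, $\rho>1$ and $\varepsilon>0$.

**Algorithm 1** (Liu & Yan, 2012). Let $J_0=0$, $E_0=Y_0=0$ and $\mu_k=\rho^k/\|D\|$. For $k=0,1,\dots$, put $M_k=D-E_k+Y_k/\mu_k$ and perform the following steps.

1. $Q_{k+1}=\mathcal P[M_kJ_k^T]$.
2. $J_{k+1}=\mathcal S_{1/\mu_k}[Q_{k+1}^TM_k]$ and $X_{k+1}=Q_{k+1}J_{k+1}$.
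3. $E_{k+1}=\mathcal H_{\lambda/\mu_k}[D-X_{k+1}+Y_k/\mu_k]$.
4. Form the multipliers
$$
\begin{aligned}
Y_{k+1}&=Y_k+\mu_k(D-X_{k+1}-E_{k+1}),\\
\hat Y_{k+1}&=\mu_k(M_k-X_{k+1}),\\
\tilde Y_{k+1}&=\mu_k(M_k-Q_{k+1}J_k).
\end{aligned}
$$
5. Stop if $\Delta_k/\mu_k<\varepsilon$, where
$$
\Delta_k=\max\big(\|Y_{k+1}-Y_k\|_\infty,\ \|\hat Y_{k+1}-Y_{k+1}\|_\infty,\ \|\tilde Y_{k+1}-\hat Y_{k+1}\|_\infty\big).
$$

If the algorithm stops at $k=k^*$, a star marks the iterates with index $k^*+1$. We put

$$
f^*=\|J^*\|_*+\lambda\|E^*\|_1,\qquad \varepsilon_1=\|Y^*-\hat Y^*\|_\infty .
$$

**Note.** The original listing has the test $\Delta_k<\varepsilon$, while the accompanying termination proof uses $\Delta_k/\mu_k<\varepsilon$. We follow that proof. Our counterexamples apply to both tests. If a run stops under the first test, Theorems 3.1 and 3.2 below hold with $\varepsilon/\mu_{k^*}$ in place of $\varepsilon$.

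### 3.2 Analysis

Applying (5) to Steps 3 and 2 gives, for every $k\ge1$,

$$
\|Y_k\|_\infty\le\lambda,\qquad\langle Y_k,E_k\rangle=\lambda\|E_k\|_1, \tag{6}
$$

$$
\|Q_k^T\hat Y_k\|\le1,\qquad\langle\hat Y_k,X_k\rangle=\|J_k\|_* . \tag{7}
$$

We first record that the output exists. This fact is due to Liu & Yan (2012), and Appendix A gives a condensed form of their argument.

**Lemma 3.1** *Algorithm 1 stops, and $\|D-X^*-E^*\|_\infty<\varepsilon$.*

The sub-optimality bound needs just one estimate on the history of the iteration (see Appendix B). Put

$$
b=\frac{\rho}{\rho-1}\,\lambda mn\|D\| .
$$

**Lemma 3.2** *For every $k\ge1$, we have $\|D-E_k\|_1\le\sqrt{2b\|D\|_1}$.*

Relation (7) bounds the spectral norm of $Q_k^T\hat Y_k$, which can be smaller than that of $\hat Y_k$. We therefore introduce the quantity

$$
\varepsilon_2=\max\big(\|\hat Y^*\|-1,\ 0\big),
$$

which can be computed from the largest singular value of the final multiplier. The corrected theorem is as follows (see Appendix C).

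**Theorem 3.1** *Let $(X^o,E^o)$ be any solution of (1), and let $c=2\|D\|_1+\sqrt{2b\|D\|_1}$. Then*

$$
f^o-\lambda mn\varepsilon\ \le\ f^*\ \le\ f^o+c\,\varepsilon_1+mn\varepsilon+\varepsilon_2\big(\|X^o\|_*+mn\varepsilon\big). \tag{8}
$$

No relation between $r$ and the rank of $X^o$ is assumed. The next statement compares (8) with the published bounds (see Appendix D).

**Theorem 3.2** *Suppose that $\|\hat Y^*\|\le1$. This holds, in particular, if the columns of $M_{k^*}$ lie in the range of $Q^*$. Then*

$$
f^*\le f^o+c\,\varepsilon_1+mn\varepsilon\le f^g+c\,\varepsilon_1+mn\varepsilon. \tag{9}
$$

*If $\lambda\sqrt{\max(m,n)}\ge3/8$, then $c\le c_1$, and (3) and (4) hold as stated. For every $\lambda>0$, they hold with $\frac52c_1$ in place of $c_1$.*

The condition on $\lambda$ includes the standard choice $1/\sqrt{\max(m,n)}$ of Candès et al. (2011). It also includes the experiment of Liu & Yan (2012) with $\lambda=0.015$ and $m=n=4000$.

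We have not determined whether $c_1$ itself suffices in Theorem 3.2 for smaller $\lambda$. The original derivation of $c_1$ does not settle this. It uses an upper bound on $\|E^*\|_1$ that tends to zero with $\lambda$, whereas Lemma 3.2 shows that $E^*\to D$ as $\lambda\to0$.

### 3.3 Connections to Previous Results

**The original proof.** Appendix B of Liu & Yan (2012) asserts that $Q_{k+1}Q_{k+1}^T$ is the orthogonal projector onto the column space of $M_k$. The calculation treats a matrix of size $\operatorname{rank}(M_k)\times r$ as square. The two projectors have ranks $r$ and $\operatorname{rank}(M_k)$, so they cannot agree unless these numbers are equal. Whenever the asserted identity does hold at the last iteration, the hypothesis of Theorem 3.2 is satisfied.

Apart from this step, their argument uses a descent estimate for the augmented Lagrangian and the explicit subdifferential of the nuclear norm. It then truncates the SVD of $X^o$ to pass from (3) to (4). None of these is needed here. We retain their rearrangement of inner products, which appears in Appendix C as an identity. Our Appendices B and C use nothing about $Q_k$ except that its columns are orthonormal.

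Shang et al. (2014) state analogues of (3) and (4) for a variant with missing entries. Their initialization and stopping rule differ, and we make no claim about that variant. We know of no earlier correction of (3).

**The energy function.** The function used in Appendix B is the usual Lyapunov function for convex ADM; see Lin et al. (2010, Lemma 2) and Aybat & Iyengar (2013). Those works center it at an optimal primal-dual solution. We center it at $(X,E,Y)=(0,D,0)$. Since $X=0$ belongs to every subspace, the estimate is unaffected by changes of $Q_k$. This choice is the main simplification.

**The spectral condition.** Certifying a factorized solution through the spectral norm of a dual matrix is a known idea; see Mateos & Giannakis (2012) and Mishra et al. (2013, Proposition 2.2). Haeffele & Vidal (2017) and Driggs et al. (2017) give related bounds on the optimality gap of approximate solutions. The $\varepsilon_2$ term in (8) is a certificate of this kind for Algorithm 1.

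## 4 Counterexamples

### 4.1 A Small Example

Let $e_1=(1,0,0)^T$, and put

$$
C=\begin{pmatrix}1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0&0\\0&1&1\\0&1&1\end{pmatrix},\qquad D=3C+B .
$$

We take $\mathcal P[0]=e_1$, which results from using identity factors in the SVD of zero. This vector is also the leading left singular vector of $D$. The following is proved in Appendix E.

**Proposition 4.1** *For this $D$, with $r=1$, $\lambda=1$, $\rho=2$ and $0<\varepsilon\le1$, Algorithm 1 returns $f^*=7$ and $\varepsilon_1=0$. Moreover, $f^o=f^g=5$, and this value is attained at the rank-one matrix $X^o=B$. Hence (3) and (4) both fail for $\varepsilon<2/9$, whatever the value of $c_1$.*

In this run $\hat Y^*=C+B$, so $\varepsilon_2=1$. Since $\|X^o\|_*=2$, the upper bound in (8) reads $7\le7+18\varepsilon$. Thus the coefficient of $\varepsilon_2\|X^o\|_*$ cannot be reduced.

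Theorem 3.2 of Liu & Yan (2012) also asserts that $f^o\le f^*$. This needs an error term such as the one in (8), because the output is only approximately feasible. For $\varepsilon>3$, the same run stops at once with $f^*=0$.

### 4.2 An Example with the Standard Weighting Parameter

No other choice of $\rho$ or of the convention for $\mathcal P[0]$ removes the failure (see Appendix F).

**Proposition 4.2** *Let $\rho>1$, $r\ge1$, $n\ge2$, $m\ge(1+\rho)^2rn$ and $\lambda=1/\sqrt m$. For every fixed value of $\mathcal P[0]$, there is a rank-one matrix $D\in\{-1,1\}^{m\times n}$ such that, for all sufficiently small $\varepsilon$,*

$$
\varepsilon_1=0,\qquad f^*=n\sqrt m,\qquad f^g\le\sqrt{mn}.
$$

## 5 Conclusions and Future Work

Small values of $\varepsilon$ and $\varepsilon_1$ do not imply that the active subspace algorithm has found a nearly optimal solution. They do so when $\varepsilon_2$ is also small, and this has a short proof that is independent of how the subspace is updated. It would be useful to find conditions on the data, or a rule for enlarging the subspace, that guarantee a small $\varepsilon_2$ while keeping the iterations inexpensive.

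## A Proof of Lemma 3.1

**Proof** The sequence $\{Y_k\}$ is bounded by (6). Among column-orthonormal matrices, $Q_{k+1}$ maximizes $\langle Q,M_kJ_k^T\rangle$, and hence minimizes $\|M_k-QJ_k\|_F$. For $k\ge1$, comparison with $Q_k$ gives

$$
\|\tilde Y_{k+1}\|_F\le\mu_k\|M_k-X_k\|_F=\|Y_k+\rho(Y_k-Y_{k-1})\|_F ,
$$

so $\{\tilde Y_k\}$ is bounded. The columns of $\hat Y_{k+1}-\tilde Y_{k+1}$ lie in the range of $Q_{k+1}$. By (7),

$$
\|\hat Y_{k+1}-\tilde Y_{k+1}\|=\|Q_{k+1}^T(\hat Y_{k+1}-\tilde Y_{k+1})\|\le1+\|\tilde Y_{k+1}\| .
$$

Thus $\{\Delta_k\}$ is bounded, and the algorithm stops because $\mu_k\to\infty$. Finally, Step 4 gives $\|D-X^*-E^*\|_\infty\le\Delta_{k^*}/\mu_{k^*}<\varepsilon$. ∎

## B Proof of Lemma 3.2

**Proof** Put

$$
A_k=D-E_k,\qquad v_k=\|A_k\|_F^2+\|Y_k/\mu_k\|_F^2,\qquad t_k=\|X_{k+1}-Y_k/\mu_k\|_F^2 .
$$

Expanding the squares and using (7), we obtain

$$
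v_k-t_k=\|A_k-X_{k+1}\|_F^2+\frac{2}{\mu_k}\langle\hat Y_{k+1},X_{k+1}\rangle\ge0. \tag{10}
$$

By Step 4, we also have $t_k=\|A_{k+1}-Y_{k+1}/\mu_k\|_F^2$. Hence $\mu_{k+1}\ge\mu_k$ and (6) give

$$
v_{k+1}\le t_k+\frac2{\mu_k}\langle Y_{k+1},D-E_{k+1}\rangle\le t_k+\frac{2\lambda\|D\|_1}{\mu_k}. \tag{11}
$$

Since $\|Q_1^TD\|\le\|D\|=1/\mu_0$, we have $J_1=0$, and so $t_0=0$. Chaining (10) and (11) yields, for $k\ge1$,

$$
\|A_k\|_1^2\le mn\,v_k\le2\lambda mn\|D\|_1\sum_{j\ge0}\frac1{\mu_j}=2b\|D\|_1. \qquad ∎
$$

## C Proof of Theorem 3.1

**Proof** Let $R=D-X^*-E^*$, so that $\|R\|_*\le\|R\|_1\le mn\varepsilon$. The pair $(X^*,E^*+R)$ is feasible for (1), which gives the lower bound.

The pair $(0,D)$ is also feasible, so $\|E^o\|_1\le\|D\|_1$. By Lemma 3.2,

$$
\|E^*-E^o\|_1\le\|E^*-D\|_1+\|D\|_1+\|E^o\|_1\le c .
$$

Using (6), (7) and $X^*=X^o-R-(E^*-E^o)$, we conclude that

$$
\begin{aligned}
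f^*&=\langle\hat Y^*,X^*\rangle+\langle Y^*,E^*\rangle\\
&=\langle\hat Y^*,X^o-R\rangle+\langle Y^*,E^o\rangle+\langle Y^*-\hat Y^*,E^*-E^o\rangle\\
&\le(1+\varepsilon_2)\big(\|X^o\|_*+mn\varepsilon\big)+\lambda\|E^o\|_1+c\,\varepsilon_1 .
\end{aligned}
$$

This is the upper bound in (8). ∎

## D Proof of Theorem 3.2

**Proof** If the columns of $M_{k^*}$ lie in the range of $Q^*$, so do those of $\hat Y^*$. Then $\|\hat Y^*\|=\|(Q^*)^T\hat Y^*\|\le1$ by (7). Whenever $\|\hat Y^*\|\le1$, we have $\varepsilon_2=0$, and (9) follows from (8) and $f^o\le f^g$.

To compare the constants, put $d=\|D\|_1$. Then

$$
c=2d+\sqrt{2bd}\le\tfrac52d+b,\qquad c_1\ge d+(1+\rho)b ,
$$

so $c\le\frac52c_1$. If $\lambda\sqrt{\max(m,n)}\ge3/8$, then $\rho^2/(\rho-1)\ge4$ gives

$$
d\le\sqrt{mn}\,\|D\|_F\le\frac{mn\|D\|}{\sqrt{\max(m,n)}}\le\tfrac83\lambda mn\|D\|\le\tfrac23\rho b .
$$

In this case $c\le d+\rho b+b\le c_1$.

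To obtain (4), it remains to check that its last term is nonnegative. This is clear if $\lambda\sqrt{mn}\ge1$. Otherwise, every $X\ne0$ satisfies $\lambda\|X\|_1<\|X\|_*$, and hence $\|X\|_*+\lambda\|D-X\|_1>\lambda\|D\|_1$. Then $X^o=0$ and the term vanishes. ∎

## E Proof of Proposition 4.1

**Proof** The singular values of $D$ are $3,2,0$. Every feasible pair for (1) therefore satisfies

$$
\|X\|_*+\|E\|_1\ge\|X\|_*+\|E\|_*\ge\|D\|_*=5 .
$$

The pair $(B,3C)$ attains this value and $B$ has rank one. Hence $f^o=f^g=5$.

The run of Algorithm 1 is listed below. In every row $Q_{k+1}=e_1$, because $M_kJ_k^T$ is zero for $k=0,1$ and a positive multiple of $e_1$ for $k=2,3$.

| $k$ | $\mu_k$ | $M_k$ | $X_{k+1}$ | $E_{k+1}$ | $Y_{k+1}$ | $\hat Y_{k+1}$ | $\tilde Y_{k+1}$ | $\Delta_k$ |
|---|---|---|---|---|---|---|---|---|
| 0 | $\frac13$ | $3C+B$ | $0$ | $0$ | $C+\frac13B$ | $C+\frac13B$ | $C+\frac13B$ | $1$ |
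| 1 | $\frac23$ | $\frac92C+\frac32B$ | $3C$ | $0$ | $C+B$ | $C+B$ | $3C+B$ | $2$ |
| 2 | $\frac43$ | $\frac{15}4C+\frac74B$ | $3C$ | $B$ | $C+B$ | $C+\frac73B$ | $C+\frac73B$ | $\frac43$ |
| 3 | $\frac83$ | $\frac{27}8C+\frac38B$ | $3C$ | $B$ | $C+B$ | $C+B$ | $C+B$ | $0$ |

For $k\le2$, both $\Delta_k$ and $\Delta_k/\mu_k$ are at least $1$. Under either stopping test we thus have $k^*=3$, $\varepsilon_1=0$ and $f^*=\|3C\|_*+\|B\|_1=7$. With $X^o=B$ we have $r_0=r$, so (3) and (4) both read $7\le5+9\varepsilon$. ∎

## F Proof of Proposition 4.2

**Proof** Let $\bar Q=\mathcal P[0]$. The average of $\|\bar Q^Ts\|^2$ over $s\in\{-1,1\}^m$ is $\|\bar Q\|_F^2=r$. Choose $s$ with $\|\bar Q^Ts\|^2\le r$, and let every column of $D$ equal $s$. Then $\|\bar Q^TD\|\le\sqrt{rn}$ and $f^g\le\|D\|_*=\sqrt{mn}$.

Define $y_0=0$ and $y_{k+1}=\min(\lambda,y_k+\mu_k)$. We claim that, for all $k\ge1$,

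$$
J_k=0,\qquad Y_k=y_kD,\qquad D-E_k=\frac{y_k-y_{k-1}}{\mu_{k-1}}\,D. \tag{12}
$$

The entries of $D$ are $\pm1$. Hence Steps 3 and 4 give the last two identities whenever $J_k=0$ and $Y_{k-1}=y_{k-1}D$. Since $J_1=0$, as shown in Appendix B, (12) holds for $k=1$. If it holds for $k$, then $Q_{k+1}=\bar Q$ and

$$
\mu_kM_k=\big(y_k+\rho(y_k-y_{k-1})\big)D,\qquad
\mu_k\|\bar Q^TM_k\|\le(1+\rho)\lambda\sqrt{rn}\le1 .
$$

Thus $J_{k+1}=0$, which completes the induction.

For all large $k$ we have $y_{k-1}=y_k=y_{k+1}=\lambda$, and therefore $\Delta_k=0$. If $\varepsilon$ is small enough, either test stops the algorithm at the first $k$ with $\Delta_k=0$. At that index $\varepsilon_1=0$ and $y_{k+1}=y_k$. By (12), $J^*=0$ and $E^*=D$, so $f^*=\lambda mn=n\sqrt m$. ∎
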